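\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{{\rm Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\what}{\widehat}
\newcommand{\ind}{\mathbf 1}

\title{On the Memory Needed to Estimate the Heavy--Tail Exponent
from a Randomly Interleaved Data Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max--spectrum estimates a tail exponent $\alpha$ in logarithmic memory, provided
that each observation arrives in one piece. The size of a network flow does not: it is
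a count of packets, interleaved with the packets of other flows. We consider $n$ flows
whose packets arrive at independent uniform times and whose sizes have a Pareto--type
tail with second--order exponent $\rho\in(0,1]$. For one--pass algorithms with $S$ bits
of memory, $\lceil\log_2 n\rceil^5\le S\le n$, and with access to time stamps and a
free random seed, we find the minimax error up to powers of $\log n$. It is the larger
of the classical rate $n^{-\rho/(2\rho+\alpha)}$ and
$$
(nS^\alpha)^{-1/(2+2\alpha)}\ \ (\alpha\le1),\qquad
(n^{2-\alpha}S^\alpha)^{-1/4}\ \ (1\le\alpha\le2),\qquad
S^{-\rho/(2\rho+\alpha-2)}\ \ (\alpha\ge2).
$$

In particular, polylogarithmic memory yields a polynomial rate if and only if
$\alpha<2$. The rate is attained by an estimator that requires only an upper bound on
$\alpha$ and tolerates weakly dependent flow sizes. The lower bound covers every
one--pass algorithm, already for independent sizes, and uses no adversarial ordering of
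the packets.
\end{abstract}

\section{Introduction}\label{s:intro}

A non--negative random variable $X$ has a Pareto--type tail with exponent $\alpha>0$ and
second--order exponent $\rho>0$ if
\begin{equation}\label{e:tail}
 \P\{X>x\}=c\,x^{-\alpha}\big(1+{\cal O}(x^{-\rho})\big),\quad\mbox{as }x\to\infty .
\end{equation}
The best rate at which $\alpha$ can be estimated from $n$ independent observations is
$n^{-\rho/(2\rho+\alpha)}$ \citep{HW}. In teletraffic analysis, however, observations
are plentiful and memory is scarce. This was a principal motivation for the
max--spectrum estimator of \citet{SMT} and \citet{SM}, which is computed from dyadic
block--maxima and can be maintained in ${\cal O}(\log n)$ memory cells.

That algorithm receives the observations one after another, each complete. A router
never sees the size of a flow. It sees single packets from a very large number of
concurrent flows, and recovering all the sizes would take one counter per flow. One can
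follow a random sample of flows, but with $S$ bits this gives only about the rate
$S^{-\rho/(2\rho+\alpha)}$, however long the stream is. How accurately can $\alpha$ be
estimated from the packets themselves, by any algorithm with $S$ bits of memory?

We answer this question, up to logarithmic factors, for one--pass algorithms and
packets that arrive at independent uniform times. The precise model is given in
Section~\ref{s:est}. Put
\begin{equation}\label{e:eps}
 \eps(n,S):=\max\big\{n^{-\rho/(2\rho+\alpha)},\ e(n,S)\big\},\qquad
 e(n,S):=\begin{cases}
 (nS^\alpha)^{-1/(2+2\alpha)}, & \alpha\le1,\\
 (n^{2-\alpha}S^\alpha)^{-1/4}, & 1\le\alpha\le2,\\
 S^{-\rho/(2\rho+\alpha-2)}, & \alpha\ge2 .
 \end{cases}
\end{equation}
For $\rho\in(0,1]$ and $\lceil\log_2n\rceil^5\le S\le n$, Theorem~\ref{t:upper} gives an
estimator with error $\eps(n,S)$, and Theorem~\ref{t:lower} shows that no algorithm does
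better uniformly over the distributions with exponent close to $\alpha$. The two phase
transitions occur where the mean and the variance become finite. For $\alpha<2$, a long
stream compensates for a small memory. For $\alpha\ge2$ it does not, and $S$ bits are
worth as much as $S$ observations with tail exponent $\alpha-2$.

The teletraffic literature has evaluated particular measurement schemes. \citet{Lo}
estimate the tail exponent from sampled packets, while \citet{Ri} and \citet{TV} compare
sampling and sketching methods through their Fisher information. Lower bounds for
arbitrary algorithms come from the theory of data streams and concern other quantities,
such as frequency moments and frequency profiles \citep{WZ12,WZ21,CIW}. In these three
works the lower bounds use streams ordered by an adversary. For randomly ordered streams,
one knows how much memory it takes to detect a single frequent item against a uniform
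background \citep{CMVW,LZ,BG}, and there are separate bounds of order $\eps^{-2}$ for
estimating moments to within $\eps$ \citep{CCM}. Our problem requires the
\emph{product} of these two effects. The two hypotheses to be distinguished both contain
many large flows, and they differ only slightly in the distribution of the sizes. We are
not aware of an earlier lower bound of this kind for randomly ordered streams.

The main tool is Proposition~\ref{p:info}. An algorithm that inspects $K$ flows and
ignores the rest gains an advantage of order at most $\delta\sqrt K$ from a perturbation
of size $\delta$, as in the decision tree inequality of \citet{OS}. A general algorithm
need not single out any flows. We nevertheless define the flows that it has
\emph{noticed}, show that they are few, and show that the remaining ones carry no
information about the perturbation. This alone would give $\delta K$. The square root is
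recovered by defining ``noticed'' in such a way that the status of one flow depends
appreciably on only logarithmically many others.

Several ingredients are borrowed. The count of noticed flows uses the direct sum method
with Hellinger distances of \citet{BJKS}, and is a one--pass relative of the detection
bounds cited above. Mixing distributions with matching moments are standard in functional
estimation \citep{WY}, and Laguerre polynomials were used for this purpose by
\citet{VV}. We also use the entropic proof of Chang's inequality due to \citet{IMR}.

Section~\ref{s:est} describes the model and the estimators. Section~\ref{s:asy} contains
the upper and the lower bound. In Section~\ref{s:auto} the scale is selected from the
data, which completes the proof of the upper bound. Proposition~\ref{p:info} is proved in
the Appendix.

\section{Interleaved streams and tail exponent estimators}\label{s:est}

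Let $X(1),\ldots,X(n)$ be identically distributed non--negative integers, the
\emph{flow sizes}. Given the sizes, flow $i$ emits $X(i)$ packets, and all packets have
independent uniform arrival times in $[0,1]$. The \emph{stream} is the list of pairs
(arrival time, flow label), in order of arrival. Throughout, $\ell:=\lceil\log_2n\rceil$.

\begin{definition}\label{d:alg}
An \emph{$S$--bit algorithm} has at most $2^S$ states and reads the stream once. At each
packet it moves to a new state, by an arbitrary measurable and possibly randomized rule.
The rule may depend on the current state, the time and label of the packet, and a random
seed that is independent of the stream. The output is a function of the final state and
the seed.
\end{definition}

The seed is not charged to the memory, and there is no limit on computing time. We impose
the following conditions on the sizes, with a constant $A\ge1$.

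\begin{condition}\label{c:tail}
For some $\alpha>0$, $\rho\in(0,1]$ and $c\in[1/A,A]$,
$$
 |\P\{X(1)>x\}-cx^{-\alpha}|\le Ax^{-\alpha-\rho},\quad\mbox{for all real }x\ge1 .
$$
\end{condition}

\begin{condition}\label{c:dep}
For every function $f$ with values in $[0,1]$,
$\Var\big(\sum_{i=1}^nf(X(i))\big)\le An\,\E f(X(1))^2$.
\end{condition}

An integer--valued variable cannot satisfy \eqref{e:tail} with $\rho>1$, so the range of
$\rho$ is the full one. Condition~\ref{c:dep} holds for independent sizes, for
$k$--dependent sizes with $A=2k+1$, and for stationary time series with summable maximal
correlations.

\medskip
Fix integers $d>\alpha+1$ and $m\ge1$. On the \emph{scale} $j\ge1$, divide $[0,1]$ into
$u=2^j$ blocks of equal length. In each block draw $m$ labels, independently and
uniformly, from the set of flows that have at least one packet in that block. Let
$Y_j(k)$ be the number of draws for which the flow has at least $k$ packets in its block,
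divided by $mu$. Empty blocks contribute nothing. With the convention $0/0=0$, define
\begin{equation}\label{e:alpha-j}
 \what\alpha_j:=d\Big(1-\frac{Y_j(d+1)}{Y_j(d)}\Big)\in[0,d].
\end{equation}
Flows with $d$ packets in a block typically have size of order $u$, so that $u$ acts as a
threshold. Ratios of occupancy counts of this type are familiar from infinite urn schemes
\citep{Ka,OD}.

\medskip
\noindent{\bf Remark:} {\it (on the sequential computation)} A draw is made by min--wise
hashing, as in \citet{DM}. The seed assigns to every label an independent uniform value
in $[0,1]$, afresh for each scale, block and draw. A register holds the label with the
smallest value seen so far in the current block, together with its packet count, capped at
$d+1$. The label held at the end of the block was adopted at its first packet, so its
count is exact up to the cap. The register is then cleared and used again. Scale $j$ thus
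makes $m2^j$ draws with ${\cal O}(m\ell+j)$ bits, including the index of the current block
and the tallies for $Y_j(d)$ and $Y_j(d+1)$.

\section{Asymptotic properties}\label{s:asy}

Both bounds are governed by the quantity
\begin{equation}\label{e:K}
 K_S(u):=\min\{nu^{-\alpha},\,Su^{q}\},\qquad q:=\min\{1,2-\alpha\}.
\end{equation}
The first term is the order of the number of flows of size about $u$. The second turns out
to be the number of such flows that can be examined with $S$ bits.

\begin{lemma}\label{l:K}
Let $1\le S\le n$ and $\eps=\eps(n,S)$. Then $K_S(u)\le\eps^{-2}$ for all
$u\ge\eps^{-1/\rho}$, with equality at some $u_*\in[\eps^{-1/\rho},n^{1/\alpha}]$.
\end{lemma}

\begin{proof}
If $\alpha\ge2$, then $K_S$ is non--increasing and
$K_S(\eps^{-1/\rho})=\min\{n\eps^{\alpha/\rho},S\eps^{(\alpha-2)/\rho}\}=\eps^{-2}$.
If $\alpha<2$, then $K_S$ increases up to $\bar u=(n/S)^{1/(\alpha+q)}$, where it equals
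$e(n,S)^{-2}$, and $K_S(u)=nu^{-\alpha}$ for $u\ge\bar u$. When $\eps=e(n,S)$, take
$u_*=\bar u$. Here $n\bar u^{-\alpha}=\eps^{-2}\le n\eps^{\alpha/\rho}$, so that
$\bar u\ge\eps^{-1/\rho}$. Otherwise take $u_*=\eps^{-1/\rho}$. Then
$nu_*^{-\alpha}=\eps^{-2}\le n\bar u^{-\alpha}$, so that $u_*\ge\bar u$. In all cases
$nu_*^{-\alpha}\ge\eps^{-2}\ge1$.
\end{proof}

In Sections~\ref{s:asy} and \ref{s:auto}, the constants $C$, those implied by $\cal O$ and
$\asymp$, and the meaning of ``large $n$'' depend only on $\alpha$, $\rho$, $A$ and $d$.

\subsection{Rate of convergence (for weakly dependent sizes)}

Let $p_k$ be the probability that a given flow has at least $k$ packets in a given block
of scale $j$, and set
$$
 K_j^*:=\frac{p_d}{p_1}\min\{mu,\,np_1\},\qquad u=2^j .
$$

\begin{proposition}\label{p:fixed}
Under Conditions~\ref{c:tail} and \ref{c:dep}, we have
$K_m(u)/(Cj)\le K_j^*\le CK_m(u)$ and
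\begin{equation}\label{e:fixed}
 \E|\what\alpha_j-\alpha|\le C\big(u^{-\rho}+(K_j^*+1)^{-1/2}\big).
\end{equation}
\end{proposition}

\begin{proof}
{\it Consider first the probabilities $p_k$.} We have $p_k=\P\{X(1)\ge G_k\}$, where $G_k$
is independent of $X(1)$ and is the time of the $k$--th success in Bernoulli trials with
success probability $1/u$. A geometric variable is a rounded--up exponential one. Hence we
may suppose that $\Gamma_k/\lambda\le G_k\le\Gamma_k/\lambda+k$, where $\Gamma_k$ is
standard Gamma with shape $k$ and $\lambda=-\ln(1-1/u)=u^{-1}(1+{\cal O}(1/u))$. Since
$d>\alpha+1$, Condition~\ref{c:tail} gives, for $k=d,d+1$,
$$
 p_k=c\,\E G_k^{-\alpha}+{\cal O}(\E G_k^{-\alpha-\rho})
 =c\,\frac{\Gamma(k-\alpha)}{\Gamma(k)}\,u^{-\alpha}+{\cal O}(u^{-\alpha-\rho}).
$$
The same condition and monotonicity give $\P\{X(1)>x\}\asymp x^{-\alpha}$ for $x\ge1$.
Therefore $p_d\asymp u^{-\alpha}$, and
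\begin{equation}\label{e:bias}
 d(1-p_{d+1}/p_d)=\alpha+{\cal O}(u^{-\rho}).
\end{equation}
Moreover, $p_1\asymp\E\min\{1,X(1)/u\}$ lies between $u^{-\min\{\alpha,1\}}/C$ and
$Cju^{-\min\{\alpha,1\}}$. This proves the bounds on $K_j^*$.

{\it Now turn to the fluctuations.} Given the sizes, the flows are independent. Thus, by
Condition~\ref{c:dep}, if a $[0,1]$--valued function of the packets of one flow has mean
$p$, then its sum over all flows has variance at most $(A+1)np$. Let $N_k(t)$ be the number
of flows with at least $k$ packets in block $t$. Given the stream, $muY_j(k)$ is a sum of
independent Bernoulli variables, and $Y_j(k)$ has mean
$R_k:=u^{-1}\sum_tN_k(t)/N_1(t)$. By Chebyshev's inequality,
\begin{equation}\label{e:N1}
 \P\{N_1(t)<np_1/2\}\le\frac C{np_1},\qquad\mbox{and hence}\qquad
 \E Y_j(d)\le\frac{2p_d}{p_1}+\frac C{np_1}.
\end{equation}
Relation \eqref{e:fixed} is trivial if $K_j^*<1$, so let $K_j^*\ge1$. Then $np_d\ge1$ and
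$\E N_d(t)^2\le C(np_d)^2$. For $k=d,d+1$ write
$$
 \frac{N_k(t)}{N_1(t)}=\frac{N_k(t)}{np_1}
 +\frac{N_k(t)}{N_1(t)}\Big(1-\frac{N_1(t)}{np_1}\Big).
$$
The average over $t$ of the first term has mean $p_k/p_1$ and standard deviation at most
$C(p_d/p_1)(np_d)^{-1/2}$. The expected absolute value of the second term obeys the same
bound: use the Cauchy--Schwarz inequality on $\{N_1(t)\ge np_1/2\}$ and \eqref{e:N1} on
its complement. Finally, $\E|Y_j(k)-R_k|\le(\E R_k/(mu))^{1/2}$. Altogether,
\begin{equation}\label{e:Y}
 \E|Y_j(k)-p_k/p_1|\le C(p_d/p_1)(K_j^*)^{-1/2},\qquad k=d,d+1 .
\end{equation}
For $0\le x'\le x$ and $y>0$ one has $|x'/x-y'/y|\le(|x'-y'|+|x-y|)/y$. Hence
\eqref{e:bias} and \eqref{e:Y} imply \eqref{e:fixed}.
\end{proof}

By Lemma~\ref{l:K}, the scale with $2^j\asymp u_*$ yields the rate \eqref{e:eps}. This
scale depends on $\alpha$ and $\rho$, but it can be selected from the data.

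\begin{theorem}\label{t:upper}
Let $\ell^5\le S\le n$. There is an $S$--bit algorithm, depending only on $n$, $S$ and
$d$, whose output $\what\alpha$ has the following property. If Conditions~\ref{c:tail}
and \ref{c:dep} hold with $\alpha<d-1$, then for all large $n$,
$$
 \P\big\{|\what\alpha-\alpha|>\ell^{11}\eps(n,S)\big\}\le C/\ell .
$$
\end{theorem}

\noindent The proof is given in Section~\ref{s:auto}.

\subsection{Minimax lower bound (for all one--pass algorithms)}

The following is the main result of the paper.

\begin{theorem}\label{t:lower}
Let $\alpha>0$ and $\rho\in(0,1]$. There are constants $A$ and $C$, depending only on
$\alpha$ and $\rho$, such that the following holds for all large $n$ and all
$1\le S\le n$. There are two distributions $F_0$, $F_1$ on the non--negative integers that
satisfy Condition~\ref{c:tail} with $\rho$, $A$ and exponents
$\alpha_0,\alpha_1\in[\alpha-2/\ell,\alpha]$, such that the output $\what\alpha$ of every
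$S$--bit algorithm satisfies
$$
 \max_{\theta=0,1}\ \P_{F_\theta}\big\{|\what\alpha-\alpha_\theta|\ge\ell^{-C}\eps(n,S)\big\}
 \ge\frac13 .
$$
Here the flow sizes are i.i.d.\ with distribution $F_\theta$.
\end{theorem}

We shall use mixed Poisson flows. If, given i.i.d.\ rates $\Lambda_i$, the flows are
independent Poisson processes on $[0,1]$, then the sizes are i.i.d.\ and the stream is
distributed exactly as in Section~\ref{s:est}.

Let $r:=8\ell$, let $L_r$ be the Laguerre polynomial of degree $r$, and put
$\psi(x):=L_r(x)e^{-x/2}$. We need two classical facts:
\begin{equation}\label{e:lag}
 |\psi(x)|\le1\ \ (x\ge0),\qquad
 \int_0^\infty x^aL_r(x)e^{-x}dx=\Gamma(a+1)\prod_{k=1}^r\frac{k-1-a}{k}\ \ (a\ge0).
\end{equation}
The first is inequality (7.21.3) in \citet{Sz}, and the second follows from Rodrigues'
formula by $r$ integrations by parts. In particular, the integral vanishes for
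$a=0,1,\ldots,r-1$.

Let $W\ge1$ be a random variable with $\P\{W<2\}>0$. Let $\eta$ be a measurable function
with $|\eta|\le1/2$ that vanishes outside $[2,n^B]$, where $B$ is a constant. Under
$\P_\theta$, $0\le\theta\le1$, the rates are $\Lambda_i=W_iZ_i$, where the pairs
$(W_i,Z_i)$ are i.i.d., $W_i$ is distributed as $W$, and $Z_i$ has the conditional density
\begin{equation}\label{e:prior}
 \tfrac12e^{-x/2}\big(1+\theta\,\eta(W_i)\psi(x)\big),\qquad x>0 .
\end{equation}

\begin{proposition}\label{p:info}
Let $\varphi\in[0,1]$ be the output of an $S$--bit algorithm, $S\ge1$, and let
$\eta_u:=\sup_{u\le w<2u}|\eta(w)|$. Then
$$
 |\E_1\varphi-\E_0\varphi|\le C\sum_u\eta_u\bigg[\Big(\P\{u\le W<2u\}
 \min\Big\{n,\ \frac{\ell^3Su^2}{\E[W;W<u]}\Big\}\Big)^{1/2}+\frac1n\bigg],
$$
where $u$ runs over the powers of two in $[2,n^B]$, and $C$ depends only on $B$.
\end{proposition}

\noindent The proof is given in the Appendix.

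\begin{proof}[Proof of Theorem~\ref{t:lower}]
In this proof the constants depend only on $\alpha$ and $\rho$. Write $\eps=\eps(n,S)$ and
$$
 \mu_0(a):=\tfrac12\int_0^\infty x^ae^{-x/2}dx=2^a\Gamma(a+1),\qquad
 \mu_1(a):=\tfrac12\int_0^\infty x^aL_r(x)e^{-x}dx .
$$
For large $n$, every $a\in[\alpha-2/\ell,\alpha-1/\ell]$ is at distance at least $1/\ell$
from the integers. For such $a$, \eqref{e:lag} gives
\begin{equation}\label{e:mu}
 \ell^{-C}\le|\mu_1(a)|\le\mu_0(a),\qquad\Big|\frac{d}{da}\ln|\mu_1(a)|\Big|\le C\ell .
\end{equation}
Set
$$
 \alpha_0:=\alpha-\frac1\ell,\qquad\gamma:=\frac{\mu_0(\alpha_0)}{\mu_1(\alpha_0)},\qquad
 \delta:=\frac{\eps}{|\gamma|\ell^5},\qquad\alpha_1:=\alpha_0-\delta,\qquad
 B:=\frac{10(\alpha+1)}{\alpha^2}.
$$
Thus $\ell^{-C}\eps\le\delta\le\ell^{-5}$, and $\alpha_1\ge\alpha/2$ for large $n$. Let
$v$ be the power of two in $[2\eps^{-1/\rho},4\eps^{-1/\rho})$, so that $v<n^B$ by
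Lemma~\ref{l:K}. Take $\P\{W>w\}=w^{-\alpha_0}$, $w\ge1$, and
$$
 \eta(w):=\eta^*(w)\ind\{v\le w\le n^B\},\qquad
 \eta^*(w):=\gamma\big((w/v)^\delta-1\big).
$$
Then $|\eta|\le C|\gamma|\delta\ell=C\eps\ell^{-4}\le1/2$.

{\it The two streams cannot be distinguished.} For $2\le u\le n^B$ we have
$\P\{W\ge u\}\le Cu^{-\alpha}$ and $\E[W;W<u]\ge u^{\max\{1-\alpha,0\}}/C$. The expression
under the square root in Proposition~\ref{p:info} is therefore at most $C\ell^3K_S(u)$.
Only ${\cal O}(\ell)$ values $u\ge v$ contribute, and Lemma~\ref{l:K} yields
\begin{equation}\label{e:TV}
 |\E_1\varphi-\E_0\varphi|\le C\ell\cdot\eps\ell^{-4}\cdot\ell^{3/2}\eps^{-1}
 =C\ell^{-3/2}.
\end{equation}

{\it The tails of the rates.} Let $\Psi_0(z):=e^{-z/2}$ and
$\Psi_1(z):=\frac12\int_z^\infty L_r(x)e^{-x}dx$, so that $|\Psi_1|\le\Psi_0$. For $y>0$,
\begin{equation}\label{e:Ltail}
 \P_\theta\{\Lambda_1>y\}=\int_1^\infty\alpha_0w^{-\alpha_0-1}
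 \big(\Psi_0(y/w)+\theta\eta(w)\Psi_1(y/w)\big)dw .
\end{equation}
Observe that $\int_0^\infty aw^{-a-1}\Psi_k(y/w)dw=\mu_k(a)y^{-a}$ for $a>0$ and $k=0,1$.
Suppose that we extend the integral in \eqref{e:Ltail} to $(0,\infty)$ and replace $\eta$ by
$\eta^*$. For $\theta=1$ the terms in $y^{-\alpha_0}$ then cancel, by the choice of
$\gamma$. For $\theta=0,1$ the result is exactly $c_\theta y^{-\alpha_\theta}$, with
$$
 c_0=\mu_0(\alpha_0),\qquad
 c_1=\mu_0(\alpha_0)\,\frac{\alpha_0\mu_1(\alpha_1)}{\alpha_1\mu_1(\alpha_0)}\,v^{-\delta}.
$$
By \eqref{e:mu}, both constants tend to $\mu_0(\alpha)$, uniformly in $S$.

We have made three changes. The term $\Psi_0$ on $(0,1)$ contributes at most
$Cy^{-\alpha_\theta-\rho}$, because $w^{-\alpha_0}\le w^{-\alpha_\theta-\rho}$ there. The
term $\eta^*\Psi_1$ on $(0,v)$ contributes at most $Cy^{-\alpha_1-\rho}$, because
$$
 w^{-\alpha_0}|\eta^*(w)|\le|\gamma|w^{-\alpha_1}\big((v/w)^\delta-1\big)
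 \le\frac{|\gamma|\delta v^\rho}{\rho}\,w^{-\alpha_1-\rho}\le Cw^{-\alpha_1-\rho}.
$$
The same term on $(n^B,\infty)$ contributes at most
$C|\gamma|n^{-B\alpha_1}\le x_0^{-\alpha-1}$, where $x_0:=\lceil n^{4/\alpha}\rceil$. Hence
$$
 |\P_\theta\{\Lambda_1>y\}-c_\theta y^{-\alpha_\theta}|
 \le Cy^{-\alpha_\theta-\rho}+x_0^{-\alpha-1},\qquad y>0,\ \theta=0,1 .
$$

{\it The tails of the sizes.} Let $k=\lfloor x\rfloor+1$. Then
$\P_\theta\{X(1)>x\}=\P_\theta\{\Lambda_1>\Gamma_k\}$, with an independent Gamma variable
$\Gamma_k$. Also, $\E\Gamma_k^{-a}=x^{-a}(1+{\cal O}(1/x))$ for $0<a\le\alpha+1$ and
$x\ge\alpha+3$. Since $\rho\le1$, it follows that
\begin{equation}\label{e:Xtail}
 |\P_\theta\{X(1)>x\}-c_\theta x^{-\alpha_\theta}|\le Cx^{-\alpha_\theta-\rho},
 \qquad1\le x\le x_0,
\end{equation}
the case $x<\alpha+3$ being trivial. Define the tail of $F_\theta$ to be
$\P_\theta\{X(1)>x\}$ for $x<x_0$, and
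$\min\{\P_\theta\{X(1)>x_0\},\,c_\theta\lfloor x\rfloor^{-\alpha_\theta}\}$ for $x\ge x_0$.
By \eqref{e:Xtail}, the first entry of this minimum can be the smaller one only if
$x\le Cx_0$, and then the two entries differ by at most $Cx_0^{-\alpha_\theta-\rho}$. Thus
$F_\theta$ satisfies Condition~\ref{c:tail} with exponent $\alpha_\theta$ and a constant
$A=A(\alpha,\rho)$.

The total variation distance between $F_\theta$ and the law of $X(1)$ under $\P_\theta$ is
at most $Cx_0^{-\alpha_1}\le Cn^{-2}$. Hence \eqref{e:TV} remains valid for i.i.d.\ sizes
from $F_0$ and $F_1$. Apply it to $\varphi=\ind\{\what\alpha<\alpha_0-\delta/2\}$. The two
probabilities $\P_{F_\theta}\{|\what\alpha-\alpha_\theta|\ge\delta/2\}$ then add up to at
least $1-C\ell^{-3/2}$, which completes the proof.
\end{proof}

\medskip
\noindent{\bf Remarks}
\begin{enumerate}
\item {\it (On the minimax rate)} The constants in the proof of Theorem~\ref{t:upper} are
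uniform for $\alpha$ in compact subsets of $(0,d-1)$, and changing $\alpha$ by $2/\ell$
changes $\eps(n,S)$ by a bounded factor. Thus, for $\ell^5\le S\le n$ and all sufficiently
large $A$, the minimax error over the distributions with exponent in
$[\alpha-2/\ell,\alpha]$ is $\eps(n,S)$, up to powers of $\log n$.

\item {\it (On the memory needed for the classical rate)} The two terms in \eqref{e:eps}
are equal when $S=n^{(2\rho-q)/(2\rho+\alpha)}$. Polylogarithmic memory therefore attains
the rate of \citet{HW}, up to logarithms, if and only if $2\rho\le\min\{1,2-\alpha\}$. It
attains some polynomial rate if and only if $\alpha<2$. For example, let $\alpha=3/2$ and
$\rho=1$. Polylogarithmic memory gives the rate $n^{-1/8}$. The classical rate $n^{-2/7}$
takes about $n^{3/7}$ bits, whereas flow sampling needs about $n$.

\item {\it (On the scope of the results)} We have not optimized the logarithmic factors,
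and the tuning in Section~\ref{s:auto} is not meant for practical use. The proof of the
lower bound uses that, given the rates, future packets are independent of the present
state. It does not cover algorithms that read the stream several times.
\end{enumerate}

\section{On the data--driven choice of the scale $j$}\label{s:auto}

We use the method of \citet{Le}, in the form based on intersecting intervals due to
\citet{GN}. Let $m:=\lfloor S/\ell^5\rfloor$ and run the scales $j=1,\ldots,\ell^2$ in
parallel. For each scale, also keep the label of the first draw in the first block. Let
$U_j$ be its hash value, with $U_j=\infty$ if that block is empty. All this takes
${\cal O}(\ell^2(m\ell+\ell^2))$ bits, which is at most $S$ for large $n$. Put
$$
 \what K_j:=Y_j(d)\min\{m2^j,\,1/U_j\},\qquad
 J_j:=\big\{a\in[0,d]:\ |a-\what\alpha_j|\le\ell^7\what K_j^{-1/2}\big\},
$$
where $J_j=[0,d]$ if $\what K_j=0$. Let $\what\jmath$ be the smallest $j$ for which
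$\bigcap_{j\le j'\le\ell^2}J_{j'}$ is non--empty. The estimator $\what\alpha$ is the midpoint
of this intersection.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
A union bound over the labels in the first block gives
$\P\{1/U_j>\ell^3np_1\}\le\ell^{-3}$. By \eqref{e:N1},
$\E Y_j(d)\min\{m2^j,np_1\}\le2K_j^*+C$. These two facts, \eqref{e:fixed} and Markov's
inequality show that, with probability at least $1-C/\ell$,
\begin{equation}\label{e:good}
 \what K_j\le\ell^6(K_j^*+1),\qquad
 |\what\alpha_j-\alpha|\le\ell^3\big(2^{-j\rho}+(K_j^*+1)^{-1/2}\big),
 \qquad\mbox{for all }j\le\ell^2 .
\end{equation}
Apply Lemma~\ref{l:K} with $m$ in place of $S$, write $\eps_m=\eps(n,m)$, and let $j_*$ be
the smallest $j\ge1$ with $2^j\ge u_*$. Then $j_*\le C\ell$. For $j\ge j_*$,
Proposition~\ref{p:fixed} gives $K_j^*+1\le C\eps_m^{-2}$, and so
$2^{-j\rho}\le\eps_m\le C(K_j^*+1)^{-1/2}$. For large $n$, \eqref{e:good} therefore
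implies that $\alpha\in J_j$ for all $j\ge j_*$. Hence $\what\jmath\le j_*$, and both
$\alpha$ and $\what\alpha$ lie in $J_{j_*}$.

By Proposition~\ref{p:fixed} again, $K_{j_*}^*\ge\eps_m^{-2}/(C\ell)$. If
$K_{j_*}^*<\ell^2$, then trivially $|\what\alpha-\alpha|\le d\le C\ell^8\eps_m$. Otherwise,
\eqref{e:N1} and \eqref{e:Y} show that $Y_{j_*}(d)\ge p_d/(2p_1)$ and
$1/U_{j_*}\ge np_1/\ell$, except on an event of probability at most $C/\ell+e^{-\ell/2}$.
Then $\what K_{j_*}\ge K_{j_*}^*/(2\ell)$, and $J_{j_*}$ has length at most
$C\ell^8\eps_m$. Finally, the powers of $1/S$ in \eqref{e:eps} do not exceed $1/2$, so that
$\eps_m\le(2\ell^5)^{1/2}\eps(n,S)$.
\end{proof}

\section{Appendix}\label{s:app}

In this section the constants depend only on $B$.

\subsection{Proof of Proposition~\ref{p:info}}

We condition on the seed, fix $\theta\in[0,1]$, and write $\P$, $\E$ for $\P_\theta$,
$\E_\theta$. Fix also a power of two $u\in[2,n^B]$ with $\eta_u>0$. Call flow $i$
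\emph{active} if $u\le W_i<2u$. Let $\chi_i$ be the indicator of this event, let
$p:=\E\chi_i$, and put
$$
 g_i:=\frac{\chi_i}{2\eta_u}\cdot
 \frac{\eta(W_i)\psi(Z_i)}{1+\theta\eta(W_i)\psi(Z_i)} .
$$
The $g_i$'s are i.i.d., with mean zero and $|g_i|\le\chi_i$. By \eqref{e:prior}, the
derivative of $\E_\theta\varphi$ in $\theta$ is the sum over $u$ of
$2\eta_u\E[\varphi\sum_ig_i]$. Clearly $|\E[\varphi\sum_ig_i]|\le(np)^{1/2}$. It is
therefore enough to prove that
\begin{equation}\label{e:goal}
 \Big|\E\Big[\varphi\sum_ig_i\Big]\Big|
 \le C\Big(\frac{\ell^3Su^2p}{\E[W;W<u]}\Big)^{1/2}+\frac Cn .
\end{equation}

Divide $[0,1]$ into $T:=16ru$ slots of length $1/T$. Note that
\begin{equation}\label{e:rare}
 \P\{\chi_i=1,\ \Lambda_i>T\}\le\P\{Z_i>8r\}\le\tfrac32e^{-4r}\le n^{-8}.
\end{equation}
Let $M_t$ be the state after slot $t$, and let $\Pi=(M_0,\ldots,M_T)$. Given the rates,
$\Pi$ is a Markov chain. Write $H^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$. Recall that
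$H$ is a metric which contracts under Markov kernels, and that $H^2$ is jointly convex and
is at most the Kullback--Leibler divergence.

Fix $i$ and the variables $(W_j,\Lambda_j)_{j\ne i}$. Let $x$ denote the configuration of
the packets in slot $t$ of the active flows other than $i$. Let $Q^{(k)}_{i,t}(s,x)$ be the
law of $M_t$ when $M_{t-1}=s$, the configuration is $x$, flow $i$ has exactly $k$ packets at
independent uniform times in the slot, and the remaining flows are Poisson with their rates.
Define
\begin{equation}\label{e:kappa}
 f_{i,t}(s,x):=\frac1{nT}+\sum_{k\ge1}\frac1{k!}
 H^2\big(Q^{(k)}_{i,t}(s,x),Q^{(0)}_{i,t}(s,x)\big)\le5,\qquad
 \kappa_{i,t}(s):=\E_xf_{i,t}(s,x),
\end{equation}
where $\E_x$ is the average over the Poisson law of $x$. Finally, let
$$
 V_i:=\sum_{t=1}^T\kappa_{i,t}(M_{t-1}),\qquad b_i:=\min\{1,4V_i\}.
$$
We say that flow $i$ is \emph{noticed} if $b_i=1$. The variable $b_i$ is a function of
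$\Pi$ and $(W_j,\Lambda_j)_{j\ne i}$. The essential feature of \eqref{e:kappa} is that the
rates of the active flows enter only through the average $\E_x$ of a bounded function.

For an active $j\ne i$, let $b_i^{(j)}$ be defined as $b_i$, along the same path $\Pi$, but
with $\Lambda_j$ replaced by $0$ in $\E_x$. For inactive $j$, set $b_i^{(j)}=0$. Let
${\cal G}_i$ be the $\sigma$--field generated by $\Pi$, all the $W_j$'s, and
$(\Lambda_j)_{j\ne i}$. Then $b_i^{(j)}$ is measurable with respect to both ${\cal G}_i$ and
${\cal G}_j$. The following three facts are proved in Lemmas~\ref{l:flat}--\ref{l:count}
below:
\begin{align}
 &|\E[g_iG]|\le Cn^{-8},\ \mbox{ if $G$ is ${\cal G}_i$--measurable and }
 |G|\le\ind\{b_i<1\};\label{e:flat}\\
 &\sum_{j\ne i}\chi_j\ind\{\Lambda_j\le T\}\big(b_i-b_i^{(j)}\big)^2\le C\ell\,b_i;
 \label{e:stable}\\
 &\sum_i\E[\chi_ib_i]\le\frac{CST^2p}{\E[W;W<u]}+n^{-7}.\label{e:count}
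\end{align}

Let $a_i:=(1-2b_i)_+$. By \eqref{e:flat} with $G=\varphi a_i$,
\begin{equation}\label{e:CS}
 \Big|\E\Big[\varphi\sum_ig_i\Big]\Big|\le\big(\E D^2\big)^{1/2}+Cn^{-7},\qquad
 D:=\sum_ig_i(1-a_i).
\end{equation}
The diagonal terms of $\E D^2$ add up to at most $2\sum_i\E[\chi_ib_i]$. Let now $i\ne j$.
Since $\E g_ig_j=0$ and $g_j$ is ${\cal G}_i$--measurable, \eqref{e:flat} gives
$$
 \E[g_ig_j(1-a_i)(1-a_j)]=\E[g_ig_ja_ia_j]+{\cal O}(n^{-8}).
$$
Put $a_i':=(1-2b_i^{(j)})_+$ and $a_j':=(1-2b_j^{(i)})_+$, and write
$$
 a_ia_j=a_ia_j'+a_i'a_j-a_i'a_j'\ind\{b_i<1\}
 -a_i'a_j'\ind\{b_i=1\}+(a_i-a_i')(a_j-a_j').
$$
After multiplication by $g_ig_j$, the first three terms have expectation
${\cal O}(n^{-8})$, by \eqref{e:flat} applied to $i$, $j$ and $i$, respectively. The fourth
term vanishes unless $b_i-b_i^{(j)}>1/2$, so its absolute value is at most
$4(b_i-b_i^{(j)})^2$. That of the fifth is at most
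$2(b_i-b_i^{(j)})^2+2(b_j-b_j^{(i)})^2$. Summing over $i\ne j$, and using \eqref{e:rare} and
\eqref{e:stable}, we obtain
$$
 \E D^2\le2\sum_i\E[\chi_ib_i]
 +8\sum_{i\ne j}\E\big[\chi_i\chi_j(b_i-b_i^{(j)})^2\big]+Cn^{-6}
 \le C\ell\sum_i\E[\chi_ib_i]+Cn^{-6}.
$$
Since $T=128\ell u$, Relations \eqref{e:count} and \eqref{e:CS} now imply \eqref{e:goal}.
\hfill$\Box$

\subsection{Auxiliary lemmas}

Fix $i$ and $(W_j,\Lambda_j)_{j\ne i}$. For a slot $t$ and a state $s$, abbreviate
$\kappa=\kappa_{i,t}(s)$ and $\bar Q_k=\E_xQ^{(k)}_{i,t}(s,x)$. By convexity,
\begin{equation}\label{e:conv}
 \sum_{k\ge1}H^2(\bar Q_k,\bar Q_0)/k!\le\kappa .
\end{equation}
For complex $\lambda$, put
\begin{equation}\label{e:P}
 P_{\lambda,t}(s,\cdot):=\bar Q_0+\sum_{k\ge1}\pi_k(\bar Q_k-\bar Q_0),\qquad
 \pi_k:=e^{-\lambda/T}\frac{(\lambda/T)^k}{k!}.
\end{equation}
This complex measure has total mass one and is entire in $\lambda$. For $\lambda\ge0$, it is
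the transition kernel of $\Pi$ when $\Lambda_i=\lambda$.

\begin{lemma}[Unnoticed flows are uninformative]\label{l:flat}
Relation \eqref{e:flat} holds.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{e:norm}
 1\le\sum_{s'}|P_{\lambda,t}(s,s')|\le1+C\kappa,\qquad\mbox{for }|\lambda|\le T .
\end{equation}
Here $|\pi_k|\le e/k!$. Fix $s'$, and let
$\Delta_k:=\bar Q_k(s')^{1/2}-\bar Q_0(s')^{1/2}$ and $z:=\sum_{k\ge1}\pi_k\Delta_k$. Then
$$
 P_{\lambda,t}(s,s')=\big(\bar Q_0(s')^{1/2}+z\big)^2-z^2+\sum_{k\ge1}\pi_k\Delta_k^2 .
$$
For complex $\zeta$ we have $|\zeta^2|-{\rm Re}\,\zeta^2=2({\rm Im}\,\zeta)^2$. Together with
the Cauchy--Schwarz inequality, this gives
$$
 |P_{\lambda,t}(s,s')|-{\rm Re}\,P_{\lambda,t}(s,s')
 \le4|z|^2+2\sum_{k\ge1}|\pi_k|\Delta_k^2\le C\sum_{k\ge1}\Delta_k^2/k! .
$$
Summing over $s'$ and using \eqref{e:conv}, we get \eqref{e:norm}.

Now fix also $W_i=w\in[u,2u)$, so that $G$ is a function of the path
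${\bf s}=(s_0,\ldots,s_T)$. Consider the entire function
$$
 \Phi(\lambda):=\sum_{\bf s}G({\bf s})\prod_{t=1}^TP_{\lambda,t}(s_{t-1},s_t).
$$
For $\lambda\ge0$, it is the conditional mean of $G$ given $\Lambda_i=\lambda$, and so
$|\Phi(\lambda)|\le1$. For $|\lambda|\le T$, normalize each $|P_{\lambda,t}(s,\cdot)|$ to a
probability measure. By \eqref{e:norm}, the product of the normalizing constants along a
path is at most $e^{CV_i}$. Since $V_i<1/4$ wherever $G\ne0$, we get $|\Phi|\le C$ on this
disc.

The $k$--th Taylor coefficient of $\Phi$ at $0$ is therefore at most $CT^{-k}$ in modulus.
Let $\Phi_r$ be the Taylor polynomial of degree $r-1$. Then
$$
 |\Phi(\lambda)-\Phi_r(\lambda)|\le C(2\lambda/T)^r,\qquad\mbox{for all }\lambda\ge0 .
$$
Indeed, for $\lambda\le T/2$ one sums the tail of the series, and for $\lambda>T/2$ one
bounds $\Phi$ and $\Phi_r$ separately. By \eqref{e:prior} and \eqref{e:lag}, the conditional
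mean of $g_iG$ is bounded in modulus by
$$
 \Big|\int_0^\infty L_r(y)e^{-y}\Phi(wy)dy\Big|
 \le C\int_0^\infty e^{-y/2}\Big(\frac{2wy}T\Big)^rdy
 \le C\Big(\frac{4wr}T\Big)^r\le C2^{-r}\le Cn^{-8}.
$$
For $w\notin[u,2u)$ we have $g_i=0$.
\end{proof}

\begin{lemma}[Being noticed depends on few other flows]\label{l:stable}
Relation \eqref{e:stable} holds.
\end{lemma}

\begin{proof}
All sums over $j$ run over the active $j\ne i$ with $\Lambda_j\le T$. Fix $t$ and $s$. Let
$P$ be the law of $x$, and let $\tilde P$ have density $f_{i,t}(s,\cdot)/\kappa\le5nT$ with
respect to $P$. Let $O_j$ be the event that flow $j$ has no packet in the slot. Under $P$
these events are independent, and $P(O_j)\ge1/e$. Replacing $\Lambda_j$ by $0$ amounts to
conditioning on $O_j$. It thus turns $\kappa$ into
$\kappa^{(j)}=\kappa\tilde P(O_j)/P(O_j)$.

The Kullback--Leibler divergence from a product measure is at least the sum of the
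divergences of the marginals. By Pinsker's inequality, as in \citet{IMR},
$$
 \sum_j\Big(\frac{\kappa^{(j)}}{\kappa}-1\Big)^2
 \le e^2\sum_j\big(\tilde P(O_j)-P(O_j)\big)^2\le\frac{e^2}2\ln(5nT)\le C\ell .
$$
Let $V_i^{(j)}$ be the corresponding version of $V_i$. Then $V_i^{(j)}/V_i-1$ is a convex
combination, over $t$, of the quantities $\kappa^{(j)}/\kappa-1$, with weights that do not
depend on $j$. Hence $\sum_j(V_i^{(j)}/V_i-1)^2\le C\ell$. It remains to use the inequality
$|\min\{1,y'\}-\min\{1,y\}|\le\min\{1,y\}\,|y'/y-1|$, valid for $y,y'>0$.
\end{proof}

\begin{lemma}[Few active flows are noticed]\label{l:count}
Relation \eqref{e:count} holds.
\end{lemma}

\begin{proof}
{\it Step 1: the rate of flow $i$ has little effect on the mean of $b_i$.} Fix
$(W_j,\Lambda_j)_{j\ne i}$, and let $\beta(\lambda)$ be the mean of $b_i$ when
$\Lambda_i=\lambda$. We claim that
\begin{equation}\label{e:harnack}
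 \beta(\lambda)\le14\,\beta(\lambda'),\qquad\mbox{for all }\lambda,\lambda'\in[0,T].
\end{equation}
Let $\sigma$ be the first $t$ with $\sum_{t'\le t}\kappa_{i,t'}(M_{t'-1})\ge1/4$, and let
$\sigma=T+1$ if there is none. Both $\sigma$ and $b_i$ are functions of the stopped path
$(M_0,\ldots,M_{\sigma-1})$. Let $P$ and $P'$ be the laws of this path under $\lambda$ and
$\lambda'$.

By convexity, \eqref{e:conv} and \eqref{e:P}, we have
$H^2(P_{\lambda,t}(s,\cdot),\bar Q_0)\le\kappa$, and likewise for $\lambda'$. The affinity
$\omega_t(s):=\sum_{s'}(P_{\lambda,t}(s,s')P_{\lambda',t}(s,s'))^{1/2}$ is thus at least
$1-2\kappa_{i,t}(s)$. Consequently,
$\omega:=\prod_{t<\sigma}\omega_t(M_{t-1})\ge1-b_i/2$, and so $1/\omega-1\le b_i$. The
kernels $(P_{\lambda,t}P_{\lambda',t})^{1/2}/\omega_t$ are stochastic, and hence
$\sum\sqrt{PP'}/\omega=1$, the sum being over the stopped paths. Therefore
$$
 \big(\sqrt{\beta(\lambda)}-\sqrt{\beta(\lambda')}\big)^2\le H^2(P,P')
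 =2\sum\sqrt{PP'}\,(1/\omega-1)\le2\sum\sqrt{PP'}\,b_i
 \le2\sqrt{\beta(\lambda)\beta(\lambda')},
$$
where the first inequality is Minkowski's and uses $b_i\le1$. This gives
\eqref{e:harnack}, since $(2+\sqrt3)^2<14$.

{\it Step 2: the memory limits what is noticed among the inactive flows.} Fix all the
$(W_j,\Lambda_j)$'s, and let ${\cal D}:=\{i:\ W_i<u,\ \Lambda_i\le T\}$. We claim that, for
all $t$, $s$ and $x$,
\begin{equation}\label{e:budget}
 \sum_{i\in{\cal D}}\Lambda_if_{i,t}(s,x)\le CST .
\end{equation}
Observe that $x$ has the same meaning for all $i\in{\cal D}$: it consists of the packets of
all active flows. Identify the slot with $[0,1/T)$, start the algorithm from $s$, and keep
$x$ fixed. For $0\le y<y'\le1/T$, let $\nu_{i,y}$ be the law of the state just before time
$y'$, given that the only packet of flow $i$ in $[0,y')$ is at $y$. Let $\nu_{i,\emptyset}$
be its law given that flow $i$ has no packet there, and let $\nu$ be its unconditional law.
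Put $h_i(y,y'):=H^2(\nu_{i,y},\nu_{i,\emptyset})$.

Since $\Lambda_iy'\le1$, the mutual information between this state and the packets of flow
$i$ in $[0,y')$ is at least
$$
 e^{-1}\Big(H^2(\nu_{i,\emptyset},\nu)+\Lambda_i\int_0^{y'}H^2(\nu_{i,y},\nu)\,dy\Big)
 \ge\frac{\Lambda_i}{2e}\int_0^{y'}h_i(y,y')\,dy .
$$
The flows are independent, so these informations add up to at most the entropy of the state,
which is at most $S\ln2$. Hence
\begin{equation}\label{e:direct}
 \sum_{i\in{\cal D}}\Lambda_i\int_0^{y'}h_i(y,y')\,dy\le4S,\qquad\mbox{for every }y'.
\end{equation}

Suppose now that flow $i$ has packets at $y_1<\cdots<y_k$, and put $y_{k+1}:=1/T$. Delete
these packets one at a time, starting from the earliest. Deleting the packet at $y_l$ changes
the law of $M_t$ by at most $h_i(y_l,y_{l+1})^{1/2}$ in the metric $H$, because the same
Markov kernel is applied from time $y_{l+1}$ on. For uniform packets, the density of
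$(y_l,y_{l+1})$, $l<k$, is at most $k^2T^2$, and that of $y_k$ is at most $kT$. Convexity and
the Cauchy--Schwarz inequality therefore give
$$
 H^2\big(Q^{(k)}_{i,t}(s,x),Q^{(0)}_{i,t}(s,x)\big)
 \le k^4\Big(T^2\int_0^{1/T}\!\!\int_0^{y'}h_i(y,y')\,dy\,dy'
 +T\int_0^{1/T}h_i(y,1/T)\,dy\Big).
$$
Multiply by $\Lambda_i/k!$, sum over $i\in{\cal D}$ and $k\ge1$, and apply
\eqref{e:direct}. The constant term in \eqref{e:kappa} contributes at most $1$, so
\eqref{e:budget} follows.

{\it Step 3: conclusion.} Averaging \eqref{e:budget} over $x$ and summing over the slots, we
get $\sum_{i\in{\cal D}}\Lambda_ib_i\le CST^2$ along every path. The function $\beta$ of
Step~1 depends only on $(W_j,\Lambda_j)_{j\ne i}$, and so it is independent of
$(W_i,\Lambda_i)$. Thus \eqref{e:harnack} yields
$$
 \E\big[\chi_ib_i;\ \Lambda_i\le T\big]
 \le14\,p\,\frac{\E[\Lambda_ib_i;\ i\in{\cal D}]}{\E[\Lambda_i;\ i\in{\cal D}]} .
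$$
By \eqref{e:prior}, the denominator is at least
$\E[W_iZ_i;\ W_i<u,\ Z_i\le1]\ge\E[W;W<u]/C$. Summing over $i$ and using \eqref{e:rare}, we
obtain \eqref{e:count}.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Bar-Yossef et al.(2004)]{BJKS}
Bar-Yossef, Z., Jayram, T.S., Kumar, R. and Sivakumar, D. (2004). An information statistics
approach to data stream and communication complexity. {\it J. Comput. System Sci.} 68,
702--732.

\bibitem[Braverman et al.(2024)]{BG}
Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D.P. and Zhang, J. (2024). A new
information complexity measure for multi--pass streaming with applications. {\it Proc. STOC}.

\bibitem[Chakrabarti et al.(2016)]{CCM}
Chakrabarti, A., Cormode, G. and McGregor, A. (2016). Robust lower bounds for communication
and stream computation. {\it Theory of Computing} 12.

\bibitem[Chen et al.(2023)]{CIW}
Chen, J.Y., Indyk, P. and Woodruff, D.P. (2023). Space--optimal profile estimation in data
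streams with applications to symmetric functions. arXiv:2311.17868.

\bibitem[Crouch et al.(2016)]{CMVW}
Crouch, M., McGregor, A., Valiant, G. and Woodruff, D.P. (2016). Stochastic streams: sample
complexity vs.\ space complexity. {\it Proc. ESA}.

\bibitem[Datar and Muthukrishnan(2002)]{DM}
Datar, M. and Muthukrishnan, S. (2002). Estimating rarity and similarity over data stream
windows. {\it Proc. ESA}.

\bibitem[Goldenshluger and Nemirovski(1997)]{GN}
Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of
nonparametric regression. {\it Math. Methods Statist.} 6, 135--170.

\bibitem[Hall and Welsh(1984)]{HW}
Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of
parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.

\bibitem[Impagliazzo et al.(2014)]{IMR}
Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality.
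{\it SIAM J. Discrete Math.} 28, 173--176.

\bibitem[Karlin(1967)]{Ka}
Karlin, S. (1967). Central limit theorems for certain infinite urn schemes.
{\it J. Math. Mech.} 17, 373--401.

\bibitem[Lepski(1990)]{Le}
Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise.
{\it Theory Probab. Appl.} 35, 454--466.

\bibitem[Loiseau et al.(2009)]{Lo}
Loiseau, P., Gon\c{c}alves, P., Girard, S., Forbes, F. and Vicat-Blanc Primet, P. (2009).
Maximum likelihood estimation of the flow size distribution tail index from sampled packet
data. {\it Proc. SIGMETRICS}.

\bibitem[Lovett and Zhang(2023)]{LZ}
Lovett, S. and Zhang, J. (2023). Streaming lower bounds and asymmetric set--disjointness.
{\it Proc. FOCS}.

\bibitem[O'Donnell and Servedio(2007)]{OS}
O'Donnell, R. and Servedio, R.A. (2007). Learning monotone decision trees in polynomial time.
{\it SIAM J. Comput.} 37, 827--844.

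\bibitem[Ohannessian and Dahleh(2012)]{OD}
Ohannessian, M.I. and Dahleh, M.A. (2012). Rare probability estimation under regularly
varying heavy tails. {\it Proc. COLT}.

\bibitem[Ribeiro et al.(2006)]{Ri}
Ribeiro, B., Towsley, D., Ye, T. and Bolot, J. (2006). Fisher information of sampled packets:
an application to flow size estimation. {\it Proc. IMC}.

\bibitem[Stoev and Michailidis(2010)]{SM}
Stoev, S.A. and Michailidis, G. (2010). On the estimation of the heavy--tail exponent in time
series using the max--spectrum. arXiv:1005.4329.

\bibitem[Stoev et al.(2006)]{SMT}
Stoev, S.A., Michailidis, G. and Taqqu, M.S. (2006). Estimating heavy--tail exponents through
max self--similarity. arXiv:math/0609163.

\bibitem[Szeg\H{o}(1975)]{Sz}
Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.

\bibitem[Tune and Veitch(2011)]{TV}
Tune, P. and Veitch, D. (2011). Sampling vs sketching: an information theoretic comparison.
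{\it Proc. IEEE INFOCOM}, 2105--2113.

\bibitem[Valiant and Valiant(2011)]{VV}
Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$--sample estimator
for entropy and support size, shown optimal via new CLTs. {\it Proc. STOC}.

\bibitem[Woodruff and Zhang(2012)]{WZ12}
Woodruff, D.P. and Zhang, Q. (2012). Tight bounds for distributed functional monitoring.
{\it Proc. STOC}.

\bibitem[Woodruff and Zhou(2021)]{WZ21}
Woodruff, D.P. and Zhou, S. (2021). Separations for estimating large frequency moments on data
streams. arXiv:2105.03773.

\bibitem[Wu and Yang(2016)]{WY}
Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best
polynomial approximation. {\it IEEE Trans. Inform. Theory} 62, 3702--3720.

\end{thebibliography}

\end{document}
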